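# Two-Timescale Actor-Critic Can Converge at a Polynomial Rate Yet Have No Computable All-Time Concentration Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An all-time concentration bound says when the actor of an actor-critic algorithm enters a safe region for good. We show that this time can exceed every computable estimate, even when the algorithm converges. We construct a finite, uniformly ergodic average-reward MDP with rational data, on which the objective is strongly concave and the linear critic is exact at the optimum $\theta^*$. From every initialization, the standard two-timescale algorithm converges almost surely to $\theta^*$. With actor steps $t^{-\sigma}$, $1/2<\sigma<1$, its error at each fixed time $t$ is polynomially small with any prescribed confidence. Yet almost surely, for every large $j$, the error exceeds $1/(2j)$ at some time beyond the $j$th Busy Beaver number. This follows from a general theorem: the actor can be made to follow any computable sequence, with probability one and from every initialization. Consequently it can converge to a multiple of Chaitin's constant, and deciding almost sure convergence to $\theta^*$ is $\Pi^0_3$-complete.

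## 1 Introduction

An actor-critic (AC) algorithm learns a policy and a value estimate from one stream of experience. The critic fits the value of the current policy by temporal-difference (TD) learning, usually with function approximation. The actor moves the policy parameter $\theta_t$ along a gradient estimate built from the TD error. In the two-timescale version the actor takes the smaller steps, so that the critic can keep up.

Three kinds of guarantee are sought for such an algorithm. Below, $\Delta(n)\to0$.

1. *Almost sure convergence:* $\theta_t\to\theta^*$ with probability one.
2. *A fixed-time bound:* $\mathbb P(\|\theta_t-\theta^*\|\le\Delta(t))\ge1-\varepsilon$ for each $t$.
3. *An all-time bound:* $\mathbb P(\|\theta_t-\theta^*\|\le\Delta(n)\text{ for all }t\ge n)\ge1-\varepsilon$ for each $n$.

Only the third tells a user when the actor will stop leaving a safe region. Panda and Bhatnagar (2026) give a bound of this kind for average-reward AC with a linear critic and a strongly concave objective. Their radius is of order $n^{-1/4}$ plus a residual governed by the critic's approximation error, which their final corollary sets aside.

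One might expect a sharper analysis to give an explicit vanishing radius whenever the critic is exact at $\theta^*$ and the algorithm converges there. Indeed, the first guarantee implies that some $\Delta$ works in the third. For contractive recursions, passing from the second guarantee to the third typically costs only logarithmic factors.

We prove that no such analysis exists. On one finite MDP the first guarantee holds, the second holds with a polynomial rate, and the third fails for every computable $\Delta$. The algorithm is unmodified, and its initialization and step-size constants are arbitrary. The same construction determines which numbers can be limits of the actor, and exactly how hard it is to decide convergence.

## 2 Related Works

Konda and Borkar (1999), Konda and Tsitsiklis (2003) and Bhatnagar et al. (2009) developed the asymptotic theory of AC. Wu et al. (2020) and Chen and Zhao (2023) proved finite-time bounds that hold up to the approximation error. All-time bounds were obtained for stochastic approximation by Thoppe and Borkar (2019), for TD(0) by Chandak and Borkar (2026), and for AC by Panda and Bhatnagar (2026), whose setting we adopt. Singh, Borkar and Moulines (2026) treat projected two-timescale recursions under a Lyapunov decrease condition. Nota and Thomas (2020) showed that commonly used policy updates need not be gradients of any function. Our Lemma 2 pushes this phenomenon much further.

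Computable sequences need not have computable convergence rates (Specker, 1949). The same holds for ergodic averages (Avigad, Gerhardy and Towsner, 2010) and general stochastic processes (Neri and Powell, 2024). In those examples the difficulty is placed in an infinite input, such as a sequence or an operator. Here the input is a finite table of rationals.

Polynomial differential equations can simulate Turing machines (Graça, Campagnolo and Buescu, 2008). So can continuous-time replicator dynamics started at prescribed points (Andrade, Frongillo and Piliouras, 2022). Korda (2026) and Shevchenko, Liu and Liu (2026) prove that stability problems for polynomial fields are undecidable, the former by a clocked simulation that is uniform over initial states. These results are deterministic, and noise of fixed size can make long-run behaviour computable (Braverman, Grigo and Rojas, 2012). We know of no earlier noncomputable gap between the fixed-time and all-time rates of a stochastic algorithm.

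Our proof borrows the $\sin^2$ integrality penalty of Richardson (1968), clocked simulation (Branicky, 1995), and the idea of undoing a computation (Bennett, 1973). Lemma 3 adapts the trap-avoidance arguments of Pemantle (1990) and Brandière and Duflo (1996).

## 3 Background

### 3.1 Markov Decision Process

Let $(S,A,P,r)$ be a finite MDP, and let $\pi_\theta$ be a policy with stationary distribution $\mu_\theta$. The objective and the differential value function are
$$L(\theta)=\mathbb E_{s\sim\mu_\theta,\,a\sim\pi_\theta}[r(s,a)],\qquad V^\theta(s)=\sum_{t\ge0}\mathbb E_\theta[r(s_t,a_t)-L(\theta)\mid s_0=s].$$

### 3.2 Function Approximation

State aggregation, with the same features for actor and critic, suffices for our results. An *instance* consists of a finite MDP with rational $P$ and $r$, the four actions $a=(a^1,a^2)\in\{\pm1\}^2$, and a feature map $\phi:S\to\{0,\mathbf e_1,\dots,\mathbf e_d\}\subset\mathbb R^d$. The critic is $\phi(s)^\top v$. The actor is the Gibbs policy
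$$\pi_\theta(a\mid s)\propto\exp\big((a^1+a^2)\,\phi(s)^\top\theta\big).$$

### 3.3 Two-Timescale Actor-Critic Algorithm

**Algorithm 1.** For $t=0,1,\dots$, draw $a_t\sim\pi_{\theta_t}(\cdot\mid s_t)$ and $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. Put $r_t=r(s_t,a_t)$ and $\psi_t=\nabla\log\pi_{\theta_t}(a_t\mid s_t)$, and set
$$\begin{aligned}
\delta_t&=r_t-L_t+\phi(s_{t+1})^\top v_t-\phi(s_t)^\top v_t, & L_{t+1}&=L_t+\gamma_t(r_t-L_t),\\
v_{t+1}&=\Gamma\big(v_t+\alpha_t\delta_t\phi(s_t)\big), & \theta_{t+1}&=\bar\Gamma(\theta_t+\beta_t\delta_t\psi_t).
\end{aligned}$$

Here $\Gamma$ projects onto a compact convex set $\mathcal C$, and $\bar\Gamma$ projects onto $\bar{\mathcal C}=[-\frac12,\frac12]^d$. The step sizes are
$$\alpha_t=c_\alpha(1+t)^{-\nu},\qquad\gamma_t=c_\gamma(1+t)^{-\nu},\qquad\beta_t=c_\beta(1+t)^{-\sigma}.$$
Write $T_t=\sum_{k\le t}\beta_k$. This is of order $t^{1-\sigma}$ if $\sigma<1$, and of order $\log t$ if $\sigma=1$.

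Fix any rational $\sigma_0\in(\frac12,1)$, on which our instances may depend. An *admissible run* is Algorithm 1 with any $\sigma\in[\sigma_0,1]$, any $c_\alpha,c_\beta,c_\gamma,\nu>0$, any $\mathcal C$, and any initial values $s_0$, $L_0$, $v_0\in\mathcal C$, $\theta_0\in\bar{\mathcal C}$. The two-timescale case is $\nu<\sigma$.

## 4 Assumptions and Main Result

### 4.1 Assumptions

Since our results are lower bounds, the following are properties that our instances will be shown to have.

**Assumption 1.** $\|\phi(s)\|\le1$ for all $s$.

**Assumption 2.** The matrix $\mathbf A_\theta=\mathbb E_\theta[\phi(s)(\phi(s')-\phi(s))^\top]$, with $s\sim\mu_\theta$, is negative definite uniformly in $\theta$.

**Assumption 3.** The score $\nabla\log\pi_\theta$ has norm at most $B$. The score and the policy are Lipschitz in $\theta$.

**Assumption 4.** Under $\pi_\theta$, the chain converges to $\mu_\theta$ geometrically in total variation, uniformly in $\theta$ and the initial state.

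**Assumption 5.** $L$ is $m$-strongly concave on $\bar{\mathcal C}$, with maximizer $\theta^*$.

These are the structural assumptions of Panda and Bhatnagar (2026), without their numerical relations between constants. We add that the critic has no approximation error at the optimum. Let $v^*(\theta)=-\mathbf A_\theta^{-1}\mathbb E_\theta[(r(s,a)-L(\theta))\phi(s)]$ be the TD fixed point.

**Assumption 6.** $\max_s|\phi(s)^\top v^*(\theta)-V^\theta(s)|\le C_{\rm app}\min\{1,\|\theta-\theta^*\|\}$ for all $\theta$.

An instance is *regular* if Assumptions 1–6 hold with $\theta^*=0$.

### 4.2 Concentration Bound Results

Let $\mathrm{BB}(j)$ be the longest running time of a halting $j$-state, two-symbol Turing machine started on a blank tape. It eventually exceeds every computable function (Radó, 1962).

**Theorem 1.** *There are a regular instance and a constant $c_*>0$ such that every admissible run has the following properties.*

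*(a) $\theta_t\to\theta^*$ almost surely.*

*(b) For every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that*
$$\mathbb P\big(\|\theta_t-\theta^*\|\le C_\varepsilon T_t^{-c_*}\big)\ge1-\varepsilon\qquad\text{for each }t\ge0 .$$

*(c) Almost surely,*
$$\sup_{t\ge\mathrm{BB}(j)}\|\theta_t-\theta^*\|>\frac1{2j}\qquad\text{for all large }j.$$
*Consequently, for every computable nonincreasing sequence of positive rationals $\Delta(n)\to0$,*
$$\lim_{n\to\infty}\mathbb P\big(\|\theta_t-\theta^*\|\le\Delta(n)\text{ for all }t\ge n\big)=0 .$$

Theorem 1 is a special case of the next result, in which $\theta_{t,i}$ is the $i$th coordinate of $\theta_t$.

**Theorem 2.** *From a program for a sequence of rationals $q_1,q_2,\ldots\in[0,\frac14]$ and a bit $\iota\in\{0,1\}$, one can compute a regular instance and a rational $c_*>0$ such that every admissible run has the following properties.*

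*(a) Almost surely, $\theta_{t,i}\to0$ for $i\ge2$, and $\limsup_t|\theta_{t,1}|=\limsup_kq_k$.*

*(b) Almost surely, for every large $k$ there is a time $t\ge k$ with $\theta_{t,1}=q_k+O(k^{-2})$.*

*(c) If $\iota=0$, then $\liminf_t\theta_{t,1}=\liminf_kq_k$ almost surely.*

*(d) If $\iota=1$ and $q_k\to0$, then $\mathbb P(\|\theta_t\|>T_t^{-c_*})\to0$.*

Call a run *rational* if its initial values and step-size parameters are rational and $\mathcal C$ is a rational box. A real number is *limit-computable* if it is the limit of a computable sequence of rationals.

**Corollary 1.** *For every limit-computable $q\in[0,\frac14]$ there is a regular instance on which every admissible run converges almost surely to $q\mathbf e_1$. In particular, one may take $q=\Omega/4$, where $\Omega$ is the halting probability of Chaitin (1975). Conversely, every deterministic almost sure limit of a rational run has limit-computable coordinates.*

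**Corollary 2.** *Deciding whether a rational run on a regular instance converges almost surely to $\theta^*$ is $\Pi^0_3$-complete. It therefore remains undecidable with an oracle for the halting problem.*

**Remark 1.** Theorem 1 does not contradict the main theorem of Panda and Bhatnagar, whose radius keeps a nonvanishing residual. It shows that a computable vanishing radius needs a further quantitative hypothesis. For example, at the TD fixed point the mean actor direction $\bar g$ satisfies $\|\bar g(\theta)-\nabla L(\theta)\|\le BC_{\rm app}\|\theta-\theta^*\|$. Hence
$$\langle\theta-\theta^*,\bar g(\theta)\rangle\le-(m-BC_{\rm app})\|\theta-\theta^*\|^2 .$$
This is the usual drift condition when $C_{\rm app}<m/B$. Our instances lie outside that range.

**Remark 2.** The exponent $c_*$ is very small. For $\sigma<1$, the constant $C_\varepsilon$ cannot be polylogarithmic in $1/\varepsilon$, since a union bound would then contradict Theorem 1(c).

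**Remark 3.** In our instances the critic cannot distinguish the successor states of different actions, so it acts as a baseline. This is why its step sizes are unrestricted. The theorems also hold if the actor uses an eligibility trace with a fixed rational $\lambda\in(0,1)$, cleared at the start of each episode (Section A.3.2).

**Proof sketch.** We first build a differential equation whose solution from the origin lists the sequence $q_k$. A noisy algorithm with an arbitrary start cannot follow that solution forever. We therefore add a rotating clock whose radius shrinks slowly. In each half-turn the system erases its workspace, runs the equation forward, reads the result, and runs it backward. The run length is logarithmic in the inverse radius, so errors grow only polynomially and the next erasure removes them. The algorithm's own noise prevents the clock from stalling.

The noise also leaves behind a random number $\omega_\infty$ whose law has no atoms. When $\iota=1$, the result is displayed only while a nearly deterministic sweep passes $\omega_\infty$. Every late $q_k$ is then displayed, but a given time is unlikely to see a display. Finally, we realize this vector field as the mean actor update of an MDP with a strongly concave objective.

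## 5 Conclusions and Future Work

For AC with a linear critic, all-time safety does not follow computably from strong concavity, exactness of the critic at the optimum, almost sure convergence and a polynomial fixed-time rate, even taken together. This is a worst-case result. The instances are far too large to simulate, so we report no experiments. It remains open whether the separation holds with a tabular actor, and whether Theorem 1(b) can be strengthened to a polynomial mean-square bound.

## A Appendix

Put $\kappa=\sigma-\frac12$. In almost sure statements, the constants in $O(\cdot)$ and the meaning of "large $n$" may depend on the sample path.

### A.1 Proof of Main Result

We state five lemmas, which are proved in Section A.3. The first supplies the computation.

**Lemma 1.** *From a program for rationals $\hat q_k\in[0,\frac12)$, one can compute a vector field $f(z)=\Phi(z)/(1+\|z\|^2)^{k_0}$ on some $\mathbb R^{d_0}$. Here $\Phi$ is polynomial over $\mathbb Q$, $\|f\|\le1$, and $f$ is $\frac18$-Lipschitz. The solution of $Z'=f(Z)$, $Z(0)=0$, on $[0,\infty)$ satisfies the following.*

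*(a) $0\le Z_1\le\frac12$, and all limit points of $Z_1(\tau)$ as $\tau\to\infty$ lie in $[\liminf\hat q_k,\limsup\hat q_k]$.*

*(b) For each $\omega\in\mathbb R$ and all large $k$, there is $\tau_k\ge k$ with $Z_2(\tau_k)=\omega$ and $Z_1(\tau_k)=\hat q_k+O(k^{-2})$.*

**The vector field.** Let $d=d_0+4$ and write
$$x=(y,u,p,w)\in\mathbb R\times\mathbb R^2\times\mathbb R\times\mathbb R^{d_0}.$$
These blocks are the output, the clock, the stored random number and the workspace. For $u\ne0$, define
$$\rho=\|u\|^2,\qquad u=\sqrt\rho\,(\cos\varphi,\sin\varphi),\qquad z=w/\rho,\qquad\omega=p/\rho .$$
The simulated time, the erasing pulse and the reading pulse are
$$\tau=\log\Big(1+\frac{\sin^2\varphi}{\rho^2}\Big),\qquad b_0=\frac{\rho^5}{(\rho^4+\sin^2\varphi)^2},\qquad b_1=\frac{\rho^5}{(\rho^4+\cos^2\varphi)^2}.$$
Let $\chi(a,b)=a/(1+2a^2+b^4)$. This function is globally Lipschitz, and $|\chi|<0.36$. Define a field $H$ by
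$$\begin{aligned}
H_y&=b_1\big[\chi\big(z_1,\ \iota\rho^{-1/4}(z_2-\omega)\big)-y\big], & H_u&=(-u_2,u_1),\\
H_w&=\rho\,(\partial_\varphi\tau)f(z)-b_0w, & H_p&=0 .
\end{aligned}$$

Since $\partial_\varphi\tau=2u_1u_2/(\rho^3+u_2^2)$, the field $H$ is a rational function of $x$ over $\mathbb Q$. Its denominators are products of
$$\rho,\quad\rho^3+u_2^2,\quad\rho^5+u_1^2,\quad\rho^5+u_2^2,\quad\rho^2+\|w\|^2,\quad\rho^5+2\rho^3w_1^2+\iota(w_2-p)^4 .$$
Each of these is at least a power of $\rho$. So we can compute a polynomial $D_0$ and an integer $K_0$ such that $D_0H$ is polynomial and $D_0\ge\rho^{K_0}$. Set
$$M=\lceil2/(\sigma_0-\tfrac12)\rceil,\qquad K=K_0+M,\qquad N=2^{d+3}M(K+10),\qquad D=\rho^MD_0,$$
$$F=DH-\big(0,\ \rho^Nu,\ 2\rho^Np,\ \|w\|^{2N}w\big).\tag{1}$$
Then $M\kappa\ge2$ and $D\ge\rho^K$, and $DH=O(\rho^M)$ on bounded sets. Every monomial of $F$ is divisible by the square of a variable.

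**Lemma 2.** *Let $F$ be a polynomial field over $\mathbb Q$ whose monomials are each divisible by the square of a variable. One can compute a regular instance, with a state called the root, such that every admissible run has the following description.*

*Let $t_n$ be the time of the $n$th visit to the root, let $\mathcal F_n$ be the history up to that visit, and put $x_n=\tanh\theta_{t_n}$ coordinatewise. The gaps $t_{n+1}-t_n$ are i.i.d. and bounded. For large $n$,*
$$x_{n+1}=x_n+\eta_n\big(F(x_n)+\xi_{n+1}\big)+R_n+O(n^{-2\sigma}),\qquad\eta_n=c_0\beta_{t_n}\prod_i(1-x_{n,i}^2)^2.\tag{2}$$
*With deterministic positive constants $c_0,c,C$:*

*(a) $cn^{-\sigma}\le\eta_n\le Cn^{-\sigma}$, and $\eta_n\le2^d\eta_j$ for $j\le n$.*

*(b) $\xi_n$ is a martingale difference sequence with $\|\xi_n\|\le C$ and $\mathbb E[\xi_{n+1}\xi_{n+1}^\top\mid\mathcal F_n]\succeq cI$.*

*(c) $R_n=O(n^{-\sigma})$ and $R_{n,i}x_{n,i}\le0$. Moreover $R_{n,i}=0$ if $|x_{n,i}|\le0.45$.*

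From now on, $x_n=(y_n,u_n,p_n,w_n)$ satisfies (2) with the field (1). Put $\rho_n=\|u_n\|^2$ and $\ell_n=\log(1+\rho_n^{-2})$.

**Lemma 3.** *Let $\zeta_n\in\mathbb R$, $\lambda_n\ge0$ and $\mathbf h_n\in\mathbb R^d$ be adapted, with $1\le\|\mathbf h_n\|\le C$ for a deterministic $C$. The event that all three of the following hold for large $n$ has probability zero:*
$$\lambda_n\le\frac\kappa{8n},\qquad\zeta_{n+1}=(1-\lambda_n)\zeta_n+\eta_n\langle\mathbf h_n,\xi_{n+1}\rangle+O(n^{-2\sigma}),\qquad\zeta_n=O(n^{-\kappa/4}).$$

**Lemma 4.** *Almost surely:*

*(a) $\rho_n^{-N}\sim2N\sum_{j<n}\eta_j$. In particular $\rho_n\to0$, $\rho_n^{-N}=O(n)$ and $\sum_n\eta_n\rho_n^N=\infty$.*

*(b) $R_n=0$ for large $n$.*

*(c) $p_n/\rho_n=\omega_\infty+O(n^{-\kappa/4})$, where $\omega_\infty$ is a finite random variable whose law has no atoms.*

By (a) and the choice of $N$,
$$n^{-\kappa/4}=O(\rho_n^{K+10}).\tag{3}$$

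**Lemma 5.** *Almost surely, $w_n=O(\rho_n\ell_n)$ and*
$$y_n=\chi\Big(Z_1(\ell_n),\ \iota\rho_n^{-1/4}\big(Z_2(\ell_n)-\omega_\infty\big)\Big)+O(\rho_n^{1/4}).\tag{4}$$

**Proof of Theorem 2.** The map $\Theta(a)=\operatorname{artanh}\chi(a,0)$ is increasing and Lipschitz on $[0,\frac12]$, with $\Theta(0)=0$ and $\Theta(\frac12)>\frac14$. Compute rationals $\hat q_k\in[0,\frac12)$ with $|\Theta(\hat q_k)-q_k|\le k^{-2}$. Apply Lemma 1, form (1), and apply Lemma 2. Between visits to the root, $\theta_t$ moves by $O(t^{-\sigma})$. Lemmas 4 and 5 give
$$(u_n,p_n,w_n)=O(\rho_n^{1/2}).\tag{5}$$

*Part (b).* Take $\tau_k$ from Lemma 1(b) with $\omega=\omega_\infty$. We have $\ell_n\to\infty$, and (3) gives $\ell_{n+1}-\ell_n=O(n^{-\sigma}/\rho_n)=O(\rho_n)$. For large $k$, let $n$ be the last index with $\ell_n\le\tau_k$. Then $\ell_n=\tau_k+O(\rho_n)$, so $\rho_n=O(e^{-k/2})$. Since $\rho_n^{-N}=O(n)$, this forces $t_n\ge k$ for large $k$. As $Z$ is 1-Lipschitz, (4) gives
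$$y_n=\chi(Z_1(\tau_k),0)+O(\rho_n^{1/4})=\chi(\hat q_k,0)+O(k^{-2}).$$
Thus $\theta_{t_n,1}=q_k+O(k^{-2})$.

*Parts (a) and (c).* By (5), all coordinates but the first tend to zero. For $a\ge0$ we have $0\le\chi(a,b)\le\chi(a,0)$. So (4) and Lemma 1(a) give $\limsup|\theta_{t,1}|\le\limsup q_k$. When $\iota=0$ they also give $\liminf\theta_{t,1}\ge\liminf q_k$. Part (b) gives the reverse inequalities.

*Part (d).* Now $x_n\to0$ by (a), and $t_n/n$ has a deterministic limit by the strong law. So $\eta_nn^\sigma$ has a deterministic positive limit. Let $n(t)$ be the last $n$ with $t_n\le t$. By Lemma 4(a), for a deterministic $c'>0$,
$$\rho_{n(t)}\sim\bar\rho_t:=c'T_t^{-1/N}\qquad\text{almost surely}.$$
Hence $Z_2(\ell_{n(t)})-\bar z_t\to0$ almost surely, where $\bar z_t=Z_2(\log(1+\bar\rho_t^{-2}))$ is deterministic.

Fix $\epsilon_0>0$. Almost surely, at all large $t$ with $|\bar z_t-\omega_\infty|>2\epsilon_0$, the $\chi$-term in (4) is at most $\rho_{n(t)}/\epsilon_0^4$. At those times, (4) and (5) give $\|\theta_t\|=O(\bar\rho_t^{1/4})$. With $c_*=1/(5N)$ we obtain
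$$\limsup_t\mathbb P(\|\theta_t\|>T_t^{-c_*})\le\sup_{a\in\mathbb R}\mathbb P(|\omega_\infty-a|\le2\epsilon_0).$$
The right side tends to zero with $\epsilon_0$, because a continuous distribution function is uniformly continuous. ∎

**Proof of Theorem 1.** Let $q_k=1/j$ for the least $j\in\{4,\dots,k\}$ such that some $j$-state machine halts after exactly $k$ steps. Let $q_k=0$ if there is no such $j$. This sequence is computable. There are finitely many $j$-state machines for each $j$, so $q_k\to0$.

Apply Theorem 2 with $\iota=1$. Its part (a) gives (a). Its part (d) gives (b) for large $t$. The remaining times are covered by enlarging $C_\varepsilon$, since $\bar{\mathcal C}$ is bounded.

For $k=\mathrm{BB}(j)\ge j\ge4$ we have $q_k\ge1/j$. For large $j$, Theorem 2(b) provides $t\ge\mathrm{BB}(j)$ with $\theta_{t,1}\ge1/j-O(j^{-2})>1/(2j)$. This is the first claim of (c).

For the second, let $n_\Delta(j)$ be the first $n$ with $\Delta(n)\le j^{-2}$. This function is computable, so $\mathrm{BB}(j-1)\ge n_\Delta(j)$ for large $j$. Given a large $n$, choose $j$ with $\mathrm{BB}(j-1)<n\le\mathrm{BB}(j)$. Then, almost surely for all large $n$,
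$$\sup_{t\ge n}\|\theta_t\|>1/(2j)>j^{-2}\ge\Delta(n).$$
The second claim follows. ∎

### A.2 Proof of Corollaries

**Corollary 1.** Choose a computable sequence $q_k\to q$ in $[0,\frac14]$, and apply Theorem 2(a) and (c) with $\iota=0$. For the converse, a rational run has finitely many histories of each length, with computable probabilities and iterates. So $\mathbb E\theta_t$ is computable uniformly in $t$. By bounded convergence it tends to any deterministic almost sure limit. ∎

**Corollary 2.** Since $\theta_t$ is bounded, it tends to zero almost surely if and only if
$$\forall j\ \exists n\ \forall n'\ge n:\qquad\mathbb E\max_{n\le t\le n'}\|\theta_t\|\le1/j .$$
The expectation is a uniformly computable real, so the inequality is $\Pi^0_1$ and the whole statement is $\Pi^0_3$.

For hardness, every $\Pi^0_3$ statement can be put effectively in the form "for every $j$, only finitely many $i$ satisfy $\mathcal R(j,i)$", with $\mathcal R$ decidable (Rogers, 1967, Chapter 14). Enumerate the pairs $(j,i)$ by $k$, without repetition. Put $q_k=1/(j+4)$ if $\mathcal R(j,i)$ holds, and $q_k=0$ otherwise. The statement is true exactly when $q_k\to0$. By Theorem 2(a), the event $\theta_t\to\theta^*$ has probability one in that case, and probability zero otherwise. ∎

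### A.3 Proof of Lemmas

#### A.3.1 Proof of Lemma 1

In this proof $s$ and $r$ are real time variables. Write $\hat q_k=\frac{m_k}{2(1+m_k+m_k')}$ with $m_k,m_k'\in\mathbb N=\{0,1,\dots\}$. We use two standard theorems.

- *The Davis–Putnam–Robinson–Matiyasevich theorem* (Matiyasevich, 1993). From an index $e$ of an enumerable set $W_e\subset\mathbb N^3$, one can compute an integer polynomial $Q_e$ whose zeros in $\mathbb N^l$ project onto $W_e$ in the first three coordinates.
- *Kleene's recursion theorem* (Rogers, 1967). Given an enumeration procedure with a parameter $e$, one can compute an $e$ for which the procedure enumerates $W_e$.

**Step 1: a polynomial with well-spaced zeros.** Consider the following procedure, which starts with $h_0=0$. At stage $k=1,2,\dots$, it stops if $Q_e$ has a zero with first entry $k$ and sup-norm at most $h_{k-1}+10$. Otherwise it enumerates $(k,m_k,m_k')$. It then searches for the least sup-norm $h_k$ of a zero with first entry $k$, and goes to the next stage.

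Take $e$ from the recursion theorem and put $Q=Q_e$. The procedure never stops: if it stopped at stage $k$, then $W_e$ would contain a triple with first entry $k$ that is never enumerated. Every search ends, because the triple just enumerated belongs to $W_e$. So the zeros of $Q$ project exactly onto $\{(k,m_k,m_k'):k\ge1\}$, and $h_{k+1}>h_k+10$. Put $k(s)=\max\{k:h_k\le s\}$.

**Step 2: a curve that scans the lattice.** Let $a=2\deg Q+4$, and let $X_j(s)=s\sin^2(s^{ja})$ for $1\le j\le l$. We claim that, for large $s$ and any $\mathbf n\in[0,s-1]^l$, the interval $I_0=[s-\frac14,s]$ has a subinterval of length $s^{2-(l+1)a}$ on which $X=\mathbf n+O(s^{2-a})$.

Suppose $I_{j-1}\subset I_0$ has length at least $s^{2-ja}$. On its left half, the phase $r^{ja}$ increases by at least a constant times $s$. So $X_j(r_j)=\mathbf n_j$ at some point $r_j$ of that half. Put $I_j=[r_j,r_j+s^{2-(j+1)a}]\subset I_{j-1}$. Since $X_j'=O(s^{ja})$, we have $X_j=\mathbf n_j+O(s^{2-a})$ on $I_j$. The interval $I_l$ proves the claim.

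**Step 3: weighting the latest zero.** Let $\varpi(s)=2\arctan(s^a)=\pi+O(s^{-a})$, and define
$$\Psi=Q(X)^2+\sum_j\sin^2(\varpi X_j),\qquad\Lambda(s)=\exp\big(sX_1(s)-s^a\Psi(s)\big),$$
$$Y(s)=\Big(1+\int_0^s\Lambda\Big)^{-1}\int_0^s\Lambda\,\frac{X_2}{2(1+X_2+X_3)}\ \in[0,\tfrac12].$$

Let $s$ be large and put $k_-=k(s-1)$, so that $1\le k_-\le s$. Apply Step 2 to a smallest zero with first entry $k_-$. On the resulting interval, $r^a\Psi(r)=O(s^{-2})$ and $rX_1(r)\ge s(k_--\frac14)-o(1)$. The interval has inverse polynomial length, so
$$\int_0^s\Lambda\ge e^{s(k_--1/3)}.\tag{6}$$

Conversely, suppose $r$ is large and $\Lambda(r)\ge e^{-r}$. Then $\sqrt{\Psi(r)}=O(r^{-\deg Q-1})$, so $X(r)$ is within $O(r^{-\deg Q-1})$ of some $\mathbf n\in\mathbb N^l$. The integer $Q(\mathbf n)$ is then $O(r^{-2})$, hence zero. The first entry $k$ of $\mathbf n$ satisfies $k\le k(r+1)$, and $\Lambda(r)\le e^{rk+1}$.

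Call $r\in[0,s]$ *good* if $r\ge s/2$, $\Lambda(r)\ge e^{-r}$, and this $k$ is at least $k_-$. At every other $r\in[0,s]$ we have $\Lambda(r)=O(e^{s(k_--1/2)})$. By (6), those times and the constant $1$ in the denominator carry an exponentially small share of the weight. At a good time, the fraction in the integrand is $\hat q_k+O(s^{-2})$. Therefore
$$\operatorname{dist}\Big(Y(s),\ \operatorname{conv}\{\hat q_k:k(s-1)\le k\le k(s+1)\}\Big)=O(s^{-2}).\tag{7}$$
In particular, $Y=\hat q_k+O(k^{-2})$ on $[h_k+1,h_k+9]$. On this interval, $s\sin s$ takes every value in $[-h_k,h_k]$.

**Step 4: a polynomial differential equation.** Consider the functions on $[0,\infty)$ that are coordinates of a global solution of a polynomial system with rational coefficients and rational initial values. This class contains $s$. It is effectively closed under sums, products, rational multiples, derivatives and integration from $0$.

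If $g$ is in the class and never vanishes, so is $1/g$, by adjoining the equation $(1/g)'=-g'(1/g)^2$. If $g(0)=0$, then $e^g$, $\sin g$, $\cos g$ and $\arctan g$ are in the class, by adjoining their differential equations in the same way.

Every argument of these four functions in Steps 2 and 3 vanishes at $0$. So we can compute a rational polynomial system $\hat z'=\Phi_0(\hat z)$ with a global solution whose first two coordinates are $Y(s)$ and $s\sin s$. After translating the other coordinates, $\hat z(0)=0$.

Let $k_0=\deg\Phi_0$ and $f=\Phi_0/(C_0(1+\|z\|^2)^{k_0})$. From the coefficients we can compute an integer $C_0\ge1$ for which $\|f\|\le1$ and $f$ is $\frac18$-Lipschitz. Then $Z(\tau)=\hat z(s(\tau))$ with $0<s'(\tau)\le1$. Also $s(\tau)\to\infty$, since otherwise $s'$ would be bounded below. Both claims now follow from (7) and the two sentences after it, using $\tau\ge s(\tau)$ and $h_k\ge k$. ∎

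#### A.3.2 Proof of Lemma 2

Write $x=\tanh\theta$. At a state with feature $\mathbf e_i$, the signs $a^1,a^2$ are independent with mean $x_i$, and the score is $\psi=(a^1+a^2-2x_i)\mathbf e_i$. Hence
$$\mathbb E[\psi a^1]=(1-x_i^2)\mathbf e_i,\qquad\mathbb E[\psi a^1a^2]=2x_i(1-x_i^2)\mathbf e_i.\tag{8}$$

**Step 1: branches.** The MDP consists of the root and $J$ disjoint *branches*. The root has feature $0$ and reward $0$. It moves to itself, or to the first state of any given branch, with probability $1/(J+1)$ each. An *episode* runs from one visit to the root until the next.

A branch $[c\,\mathsf m\mid x_i^h]$ is specified by a rational $c$, a monomial $\mathsf m=x_{i_1}\cdots x_{i_{k-1}}$ (possibly $1$), an index $i_k=i$, and $h\in\{1,2\}$. Its states are $(1,+1)$ and the pairs $(j,\zeta)$ with $2\le j\le k$ and $\zeta=\pm1$. State $(j,\zeta)$ has feature $\mathbf e_{i_j}$.

- For $j<k$, the reward is $0$ and the next state is $(j+1,\zeta a^1)$.
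- For $j=k$, the reward is $c\zeta a^1$ if $h=1$, and $c\zeta a^1a^2$ if $h=2$. The next state is the root.

Define the *payoff* of the branch as $c\,\mathsf m\,x_i^h$, and its *push* as $c\,\mathsf m\,hx_i^{h-1}\mathbf e_i$. For fixed $\theta$, the payoff is the expected reward on the branch. By (8), the expectation of $\sum r_t\psi_t$ on the branch is $(1-x_i^2)$ times the push.

**Step 2: choosing the branches.** Let $G_i=F_i\prod_{j\ne i}(1-x_j^2)^2$. For each term $c\,\mathsf m$ of each $G_i$, include the branch $[c\,\mathsf m\mid x_i]$. The total push is now $G$, and the total payoff is $\langle x,G\rangle$.

Every term of $-\|x\|^2-\langle x,G\rangle$ has the form $c\,\mathsf m\,x_j^2$. For each such term, include the pair
$$[2c\,\mathsf m\,x_j\mid x_j],\qquad[-c\,\mathsf m\mid x_j^2].$$
This pair has push $0$ and payoff $c\,\mathsf m\,x_j^2$. Finally, include $[1\mid x_i]$ and $[-1\mid x_i]$ for every $i$. The total push is still $G$, and the total payoff is $-\|x\|^2$.

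**Step 3: regularity.** Assumptions 1 and 3 are immediate. If the longest branch has length $\bar k$, then from any state and under any policy the chain is at the root after exactly $\bar k$ steps with probability at least $(J+1)^{-\bar k}$. This Doeblin condition gives Assumption 4.

The law of the feature process does not depend on the actions, so $\mathbf A_\theta$ does not depend on $\theta$. By stationarity,
$$v^\top\mathbf A_\theta v=-\tfrac12\mathbb E\big[(\phi(s')^\top v-\phi(s)^\top v)^2\big].$$
This is negative for $v\ne0$, because the root leads in one step to a state with feature $\mathbf e_i$, for every $i$. This gives Assumption 2.

By the renewal-reward theorem, $L(\theta)$ is a positive constant times $-\sum_i\tanh^2\theta_i$. On $\bar{\mathcal C}$ we have $(\tanh^2)''(\theta_i)=2(1-x_i^2)(1-3x_i^2)\ge\frac38$. So Assumption 5 holds with $\theta^*=0$.

The expected one-step reward at every state is $O(\|x\|)$. By Assumptions 2 and 4, so are $V^\theta$ and $v^*(\theta)$. This gives Assumption 6.

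**Step 4: the recursion.** Episode lengths are i.i.d. and bounded, and $n\le1+t_n\le Cn$. Also $(1-x_i^2)^2\in[\frac12,1]$ on $\bar{\mathcal C}$. This proves (a).

Since $v_t\in\mathcal C$ and eventually $\gamma_t\le1$, the TD errors are bounded by a deterministic constant. Hence $\theta$ moves by $O(n^{-\sigma})$ during episode $n$. Let $U_{n+1}$ be the sum of $\delta_t\psi_t$ over that episode.

The features do not depend on the actions, and the only reward of an episode comes last. So, given $\mathcal F_n$ and the branch, all the values $\delta_t-r_t$ of the episode are determined. Scores have conditional mean zero, so these values contribute nothing to the mean of $U_{n+1}$. Thus
$$\mathbb E[U_{n+1,i}\mid\mathcal F_n]=\frac{(1-x_{n,i}^2)G_i(x_n)}{J+1}+O(n^{-\sigma}).$$

We have $\theta_{t_{n+1}}=\theta_{t_n}+\beta_{t_n}U_{n+1}+R_n'+O(n^{-1-\sigma})$, where $R_n'$ sums the projection corrections. Coordinate $i$ is corrected only if $\theta_{t_n,i}$ is within $O(n^{-\sigma})$ of $\pm\frac12$, and the correction points inward. Taylor expansion of $\tanh$ now gives (2), with $c_0=1/(J+1)$ and
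$$\eta_n\xi_{n+1,i}=\beta_{t_n}(1-x_{n,i}^2)\big(U_{n+1,i}-\mathbb E[U_{n+1,i}\mid\mathcal F_n]\big),\qquad R_{n,i}=(1-x_{n,i}^2)R'_{n,i}.$$
Since $\tanh\frac12>0.45$, part (c) holds.

For the covariance bound, compare the episodes that take action $(1,1)$ in $[1\mid x_i]$ and in $[-1\mid x_i]$. Both have conditional probability bounded below. Their values of $U_{n+1}$ differ by exactly $4(1-x_{n,i})\mathbf e_i$. So for every vector $\mathbf h$, the conditional variance of $\langle\mathbf h,U_{n+1}\rangle$ is at least $c\max_i\mathbf h_i^2$. This proves (b). ∎

**Eligibility traces.** With the trace of Remark 3, a branch has an extra push coming from its earlier decisions. Inserting a state with feature $0$ just before the last state, and passing $\zeta$ through it, multiplies that extra push by $\lambda$. Replace each branch with $k\ge2$ by a padded copy with coefficient $c/(1-\lambda)$ and an unpadded copy with coefficient $-\lambda c/(1-\lambda)$. The extra pushes cancel, while the payoff and the original push are preserved. The rest of the proof is unchanged.

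#### A.3.3 Proof of Lemma 3

By truncating $\lambda_n$, we may assume that $\lambda_n\le\kappa/(8n)$ always. Put
$$W_{n,j}=\prod_{i=n}^j(1-\lambda_i)^{-1}\in[1,C(j/n)^{\kappa/8}],\qquad\mathcal M_n=\sum_{j\ge n}W_{n,j}\eta_j\langle\mathbf h_j,\xi_{j+1}\rangle .$$
Given $\mathcal F_n$, the variable $\mathcal M_n$ has mean zero and variance at least $cn^{-2\kappa}$. Its increments have deterministic bounds whose squares sum to $O(n^{-2\kappa})$. By Azuma's inequality, its conditional fourth moment is $O(n^{-4\kappa})$.

So the conditional fourth moment of $\zeta_n+\mathcal M_n$ is at most a constant times the square of its conditional second moment. By the Paley–Zygmund inequality, for some $c'>0$ the events
$$B_n=\{|\zeta_n+\mathcal M_n|\ge c'n^{-\kappa}\}$$
satisfy $\mathbb P(B_n\mid\mathcal F_n)\ge c'$. Hence $\mathbb P(\bigcup_{j\ge i}B_j\mid\mathcal F_n)\ge c'$ for all $n\ge i$. By Lévy's zero-one law each of these unions has probability one, so $B_n$ occurs infinitely often almost surely.

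On the event in the lemma, for large $n$,
$$W_{n,j}\zeta_{j+1}=\zeta_n+\sum_{i=n}^jW_{n,i}\big(\eta_i\langle\mathbf h_i,\xi_{i+1}\rangle+O(i^{-2\sigma})\big).$$
The left side tends to zero as $j\to\infty$. So $\zeta_n+\mathcal M_n=O(n^{-2\kappa})$, and $B_n$ occurs only finitely often. The event is therefore null. ∎

#### A.3.4 Proof of Lemma 4

Call a sequence $e_n$ *negligible* if, almost surely, $\sum_{j\ge n}e_j$ converges and is $o(n^{-\kappa/2})$. Any sequence $e_n=\eta_n\langle\mathbf h_n,\xi_{n+1}\rangle+O(n^{-2\sigma})$ with bounded adapted $\mathbf h_n$ is negligible. Indeed, $\sum n^{\kappa/2}e_n$ is an $L^2$-bounded martingale plus an absolutely convergent series, and Abel summation gives the tail bound.

For any block $I$ of coordinates, (2) and Lemma 2(c) give
$$\|x^I_{n+1}\|^2\le\|x^I_n\|^2+2\eta_n\langle x_n^I,F_I(x_n)\rangle+e_n,\tag{9}$$
with $e_n$ negligible and with equality when $R_n^I=0$. We use the following consequence.

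(∗) Suppose the drift term in (9) is at most $-\epsilon_n$ whenever $n$ is large and $\|x_n^I\|>c$, where $\epsilon_n\ge0$ and $\sum\epsilon_n=\infty$. Then $\limsup\|x_n^I\|\le c$.

To see this, note that the norm cannot stay above $c$ forever. Each late excursion above $c$ starts at $c+o(1)$ and rises by $o(1)$.

*Part (a).* We have $\langle u,F_u\rangle=-\rho^{N+1}$, so (∗) gives $\rho_n\to0$. The clock is therefore eventually not projected, and
$$\rho_{n+1}=(1-\lambda_n)\rho_n+e_n,\qquad\lambda_n:=2\eta_n\rho_n^N .$$

Consider the event that $\rho_n\le n^{-\kappa/2}$ for all large $n$. On it, $F_u(x_n)=O(\rho_n^M)=O(1/n)$ and $u_{n,1}=O(n^{-\kappa/4})$. Lemma 3, applied to $\zeta_n=u_{n,1}$ with zero damping, shows that this event is null. So $\rho_n>n^{-\kappa/2}$ infinitely often.

Put $\tilde\rho_n=\rho_n+\sum_{j\ge n}e_j$, so that $\tilde\rho_{n+1}=\tilde\rho_n-2\eta_n\rho_n^{N+1}$. The inequality $\tilde\rho_n\ge\frac12n^{-\kappa/2}$ holds infinitely often. Whenever it holds at a large $n$, we have $\rho_n/\tilde\rho_n=1+o(1)$, so $\tilde\rho_{n+1}>0$ and
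$$\tilde\rho_{n+1}^{-N}-\tilde\rho_n^{-N}=2N\eta_n(1+o(1))\le1.\tag{10}$$
The sequence $2^Nn^{N\kappa/2}$ grows by at least $1$ per step. So the inequality also holds at $n+1$, and hence forever. Summing (10) proves the asymptotic formula. The series $\sum\eta_n\rho_n^N$ diverges because $\sum_n\eta_n/\sum_{j<n}\eta_j$ does.

*Part (b).* We apply (∗) three times.

- Since $\langle w,F_w\rangle\le C\rho^M-\|w\|^{2N+2}$, we get $w_n\to0$.
- Since $pF_p=-2\rho^Np^2$, we get $p_n\to0$.
- Since $|\chi|<0.36$ and $Db_1\ge\rho^{K+5}/4$, we have $yF_y\le-c\rho^N$ when $|y|>0.4$. So $\limsup|y_n|\le0.4$.

Lemma 2(c) now gives $R_n=0$ for large $n$.

*Part (c).* By part (a) and Lemma 2(a), $\lambda_n\le(1+o(1))2^d/(Nn)\le\kappa/(8n)$ for large $n$. Also $p_{n+1}=(1-\lambda_n)p_n+e_n'$ with $e_n'$ negligible. Put $\tilde p_n=p_n+\sum_{j\ge n}e_j'$. Then
$$\frac{\tilde p_{n+1}}{\tilde\rho_{n+1}}-\frac{\tilde p_n}{\tilde\rho_n}=\frac{\lambda_n(\rho_n\tilde p_n-p_n\tilde\rho_n)}{\tilde\rho_n\tilde\rho_{n+1}}=O(n^{-1-\kappa/2+2/N}).$$
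Moreover $p_n/\rho_n-\tilde p_n/\tilde\rho_n=O(n^{-\kappa/2+2/N})$. Since $2/N\le\kappa/4$, the ratio $p_n/\rho_n$ converges at the stated rate.

Fix $a\in\mathbb R$ and let $\zeta_n=p_n-a\rho_n$. This sequence satisfies the recursion of Lemma 3. The vector $\mathbf h_n$ has entry $1$ in the $p$-coordinate, $-2au_n$ in the clock block, and zeros elsewhere. On the event $\{\omega_\infty=a\}$ we have $\zeta_n=O(n^{-\kappa/4})$, so this event is null. ∎

#### A.3.5 Proof of Lemma 5

**Step 1: removing the noise.** By Lemma 4(b), the sequence $e_n=x_{n+1}-x_n-\eta_nF(x_n)$ is negligible. Fix a sample path on which this and Lemma 4 hold. The points $\tilde x_n=x_n+\sum_{j\ge n}e_j$ satisfy $\tilde x_{n+1}=\tilde x_n+\eta_nF(x_n)$.

Join these points linearly, spending time $\eta_n$ on the $n$th segment. On that segment the path is within $O(n^{-\kappa/2})$ of $x_n$. By (3) and Lemma 4(c), the path eventually satisfies
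$$\dot x=F(x)+O(\rho^{K+10}),\qquad\omega=\omega_\infty+O(\rho^8).$$
Here and below, derivatives hold almost everywhere.

**Step 2: using the phase as time.** Since $D\ge\rho^K$, the phase of the path satisfies $\dot\varphi=D(1+O(\rho^9))$. So $\varphi$ is eventually increasing, and it tends to infinity by Lemma 4(a). Let a prime denote $d/d\varphi$. Since $H=O(\rho^{-3})$,
$$\rho'=O(\rho^{10}),\qquad w'=H_w-\dot\varphi^{-1}\|w\|^{2N}w+O(\rho^6),\qquad y'=H_y+O(\rho^6),$$
where $0<\dot\varphi^{-1}=O(\rho^{-K})$.

Fix a large $n$, and let $I$ be the phase interval of length $2\pi$ that ends at $\tilde x_n$. On $I$ we have $\rho=\rho_n(1+O(\rho_n^9))$. Replace $\rho$ by $\rho_n$ and $\omega$ by $\omega_\infty$ in $H$. This changes $\partial_\varphi\tau$, $b_0$ and $b_1$ by a relative $O(\rho_n^9)$. It changes the arguments of $f$ and $\chi$ by $O(\rho_n^7)$.

From here on, $\rho=\rho_n$ and $\ell=\ell_n$ are constants, and $z=w/\rho$. On $I$ we obtain
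$$z'=\tau'f(z)-b_0z-\dot\varphi^{-1}\rho^{2N}\|z\|^{2N}z+O(\rho^4),\tag{11}$$
$$y'=b_1\big[\chi\big(z_1,\iota\rho^{-1/4}(z_2-\omega_\infty)\big)-y\big]+O(\rho^4).\tag{12}$$

Over any phase interval of length $\pi$,
$$\int|\tau'|=2\ell,\qquad\int b_0=\int b_1\ge\frac1{2\rho},\qquad\int b_0\sin^2\varphi=\int b_1\cos^2\varphi\le\pi\rho^3.\tag{13}$$
The first identity holds because, in one period, $\tau$ rises from $0$ to $\ell$ and falls back. The second uses $b_0\ge\rho^{-3}/4$ where $|\sin\varphi|\le\rho^2$. The third uses $\int_0^\pi(\rho^4+\sin^2\varphi)^{-1}d\varphi\le\pi\rho^{-2}$.

**Step 3: the workspace.** Let $E=z-Z(\tau)$. Since $\|f\|\le1$, we have $\|Z(\tau)\|\le\tau\le\min\{\ell,\rho^{-2}\sin^2\varphi\}$.

The map $z\mapsto\|z\|^{2N}z$ is monotone. So the third term of (11) increases $\|E\|$ at rate at most $\dot\varphi^{-1}\rho^{2N}\ell^{2N+1}=O(\rho^4)$. Since $Z(\tau)'=\tau'f(Z(\tau))$, we get
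$$\|E\|'\le\big(\tfrac18|\tau'|-b_0\big)\|E\|+\rho^{-2}b_0\sin^2\varphi+O(\rho^4).$$
Throughout $I$ we have the crude bound $\|E\|=O(1/\rho)$. For $\varphi$ in the second half of $I$, Gronwall's inequality on $[\varphi-\pi,\varphi]$ and (13) give
$$\|E(\varphi)\|\le e^{\ell/4}\big(e^{-1/(2\rho)}O(1/\rho)+O(\rho)\big)=O(\rho^{1/2}).$$
In particular, $w=O(\rho\ell)$ at the end of $I$.

**Step 4: the output.** Let $\chi_*$ be the $\chi$-term in (4). Concavity of the logarithm gives $0\le\ell-\tau\le\ell\cos^2\varphi$. So on the second half of $I$, the $\chi$-term in (12) differs from $\chi_*$ by at most $C\rho^{-1/4}(\rho^{1/2}+\ell\cos^2\varphi)$. The function $\Upsilon=|y-\chi_*|-C\rho^{1/4}$ therefore satisfies
$$\Upsilon'\le-b_1\Upsilon+C\rho^{-1/4}\ell\,b_1\cos^2\varphi+O(\rho^4).$$
By (13), at the end of $I$ we have $\Upsilon\le O(e^{-1/(2\rho)})+O(\rho^2)$, so $|y-\chi_*|=O(\rho^{1/4})$ there. Finally, $x_n-\tilde x_n=O(\rho^{10})$ by (3), which transfers both estimates to $x_n$. ∎
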